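\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fin}{\hfill$\square$\medskip}

\title{An Exact Oracle Inequality over All Filters for Inverse Problems with a Noisy Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the spectrum of an operator is observed with noise, Tikhonov regularization, spectral cut-off and thresholding all weight each least square coefficient by a function of two magnitudes, that of the observed eigenvalue and that of the datum. We construct an estimator that mimics the best measurable function of these two magnitudes. Its oracle inequality is non-asymptotic, has leading constant one, and holds under Gaussian noise for every signal, every spectrum and every pair of noise levels. The residual term is minimax optimal up to a logarithmic factor. The method rests on an exactly unbiased risk estimate, which exists although the signal has no unbiased estimator. We also show that the result breaks down if filters may use the sign of the observed eigenvalue. As an application, we attain adaptively the exact asymptotic minimax risk over polynomial hyperrectangles of signals and operators, whichever noise dominates.
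\end{abstract}

\noindent\textbf{Keywords}: Inverse problems; noisy operator; oracle inequalities; unbiased risk estimation; compound decisions\\
\noindent\textbf{Subject Class. MSC}: 62G05, 62C20, 62C25

\section{Introduction}

We wish to recover a signal $x$ from a noisy version of its image by a linear operator whose singular vectors are known, but whose spectrum has to be measured. Deconvolution with a measured kernel is the usual example. In the singular bases, the observations are
\begin{equation}\label{model}
y_i=b_ix_i+\sigma\varepsilon_i,\qquad \hat b_i=b_i+s\xi_i,\qquad i=1,\dots,n .
\end{equation}
The ratios $y_i/\hat b_i$ are unstable, and one regularizes them with weights, or \textit{filters}. For Tikhonov regularization and spectral cut-off, the weight is a monotonic function of $|\hat b_i|$. Rochet \cite{Ro} argued that it should depend on $|y_i|$ as well. He showed that a threshold rule of this kind comes within a factor $\log n$ of a conditional oracle over binary weights, with constants that do not depend on $s$. This raises two questions. Can the best way of combining $|\hat b_i|$ and $|y_i|$ be learned from the data? And can this be done with no multiplicative loss, however imprecise the operator is?

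For a known operator, oracle inequalities with constant one are obtained by \textit{unbiased risk estimation} \cite{St,CGPT,CT}. Cavalier and Hengartner \cite{CH} carried this approach over to model \eqref{model}, for mildly ill-posed problems and $s\le\sigma$; see also \cite{Ma}. There, the error on the operator is treated as a perturbation. For general noise levels, optimal rates and adaptive estimators are given in \cite{EK,HR,JS}, up to constant or logarithmic factors. The obstacle to exact results is that $x_i$ is a ratio of two normal means. It has no unbiased estimator \cite{HP}, unless the sign of $b_i$ is known, and in that case the unbiased estimator has infinite variance \cite{AA}.

Competing with the best function of the observations is the \textit{compound decision problem} of Robbins \cite{Rb}. When the target is a normal mean, the total cost over a bounded parameter set is only a power of $\log n$; see \cite{JZ,PW,SGS} for results of this type in the compound and empirical Bayes formulations. Other functions of the parameter are studied in \cite{KPT}. The results for means rely on Tweedie's formula, which expresses the optimal rule through the marginal density and its gradient. That formula does not apply to a ratio whose denominator may be arbitrarily close to zero.

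Our starting point is that a filter estimator is an odd function of $\hat b_i$, and that this symmetry alone yields an exactly unbiased risk estimate (Proposition \ref{ure}). From it we build an estimator that mimics the best of all measurable filters with constant one, without any condition on $x$, $b$, $\sigma$ or $s$ (Theorem \ref{main}). The residual term charges the variance of at most one coefficient for each group of coefficients that the data cannot tell apart. This is optimal up to a logarithmic factor (Theorem \ref{lower}). The symmetry cannot be dropped: if filters may use the sign of $\hat b_i$, the cost jumps from a power of $\log n$ to $n^{1-o(1)}$, even when all the $b_i$ are known to be positive (Theorem \ref{signed}). Finally, we obtain adaptation with the exact minimax constant (Theorem \ref{minimax}). To our knowledge, neither an exact inequality of this scope nor such an adaptation result was available when the noise on the operator dominates.

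Section \ref{s2} describes the filters and their oracle. The estimator and the oracle inequalities are in Section \ref{s3}, and Section \ref{s4} deals with minimax adaptation. The Appendix contains the proofs.

\section{Problem setting}\label{s2}

In \eqref{model}, the $\varepsilon_i$ and $\xi_i$ are independent standard Gaussian variables, and $\sigma,s>0$ are known. The $b_i$ are arbitrary non-zero real numbers and the $x_i$ are arbitrary real numbers. (Our $\sigma^2$ is the $\sigma^2/n$ of \cite{Ro}, where the noise need not be Gaussian.) We write $\Vert\cdot\Vert$ for the Euclidean norm and $\varphi$ for the standard normal density. Unless stated otherwise, $C$ and $c$ are positive numerical constants that may change from line to line.

A \textit{filter} is any Borel function $\lambda:\R_+^2\to\R$. The associated estimator and the risk of the \textit{oracle} are
$$\hat x_i(\lambda)=\lambda(|\hat b_i|,|y_i|)\,\frac{y_i}{\hat b_i},\qquad R^*(b,x)=\inf_\lambda\ \E\Vert\hat x(\lambda)-x\Vert^2 .$$
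This class contains the Tikhonov and Landweber methods, the cut-off on $|\hat b_i|$, soft and hard thresholding and the estimator of \cite[Section 4]{Ro}, each with all values of its parameters.

Set
$$U_i=\frac{\hat b_i}{s},\quad V_i=\frac{y_i}{\sigma},\quad Z_i=(|U_i|,|V_i|),\quad \mu_i=(\beta_i,\theta_i)=\Big(\frac{|b_i|}{s},\frac{|b_ix_i|}{\sigma}\Big).$$
Replacing $(b_i,x_i)$ by $(b_i/s,\,sx_i/\sigma)$ multiplies all risks by $s^2/\sigma^2$ and reduces the problem to $\sigma=s=1$. We assume this for the rest of the section. The filter estimators are then the rules $\sgn(U_iV_i)\,t(Z_i)$, with $t$ a Borel function.

For $z=(u,v)$ and $\mu=(\beta,\theta)$ in $\R_+^2$ with $\beta>0$, let $\varphi_\beta^\pm(u)=\varphi(u-\beta)\pm\varphi(u+\beta)$ and
$$f_\mu(z)=\varphi^+_\beta(u)\varphi^+_\theta(v),\qquad h_\mu(z)=\frac\theta\beta\,\varphi^-_\beta(u)\varphi^-_\theta(v),$$
$$m_\mu(z)=\frac{h_\mu(z)}{f_\mu(z)}=\frac\theta\beta\tanh(u\beta)\tanh(v\theta).$$
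We write $f_i,h_i,m_i$ when $\mu=\mu_i$. The density of $Z_i$ is $f_i$. Summing over the four possible signs of $(U_i,V_i)$ gives $x_i\E[\sgn(U_iV_i)t(Z_i)]=\int th_i$, where integrals are over $\R_+^2$. Hence
\begin{equation}\label{risk}
\E\big(\sgn(U_iV_i)t(Z_i)-x_i\big)^2=x_i^2-\int m_i^2f_i+\int(t-m_i)^2f_i .
\end{equation}
The oracle is therefore
\begin{equation}\label{oracle}
t^*=\frac{\sum_i h_i}{\sum_i f_i}.
\end{equation}
It is the Bayes rule for the prior that draws one of the pairs $(b_i,x_i)$ uniformly and gives independent random signs to its two entries. The Bayes risk of this prior is $R^*(b,x)/n$.

\section{Non-monotonic filter selection}\label{s3}
\subsection{Regularization by unbiased risk estimation}

The denominator of \eqref{oracle} is the intensity of the observed points. To estimate the numerator, introduce the operators
$$Hg(t)=tg(t)-g'(t),\qquad Jg(t)=e^{t^2/2}\int_{|t|}^\infty g(r)e^{-r^2/2}\,dr .$$
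A subscript indicates the variable on which they act.

\begin{proposition}\label{ure}
Let $\sigma=s=1$. Let $T(u,v)$ be a Borel function, odd in $u$ and locally absolutely continuous in $v$, such that $T$ and $\partial_vT$ have polynomial growth. Then
$$x_i\,\E\,T(U_i,V_i)=\E\,(J_uH_vT)(U_i,V_i).$$
In particular, $\sum_i(T^2-2J_uH_vT)(U_i,V_i)$ is an unbiased estimator of the risk of the rule $T$, up to the additive constant $\Vert x\Vert^2$.
\end{proposition}

If one integrates from $t$ instead of $|t|$ and takes $g=1$, one finds the Mills ratio, which is the unbiased estimator of the inverse of a positive normal mean \cite{VN,AA}. It grows like $e^{t^2/2}$ as $t\to-\infty$. For odd $g$, the two integrals coincide and this growth disappears.

We apply the identity to kernels, in the spirit of the kernel empirical Bayes rules of \cite{Zh,BG}. Fix an integer $L$ and let $a=L^{-1/2}$. Let $K$ vanish outside $[-1,1]$ and satisfy
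$$K(\cos\omega)=\frac2\pi\sin^2\omega\sum_{j=1}^{L+2}\sin(j\pi/2)\sin(j\omega),\qquad 0\le\omega\le\pi .$$
Put $K_a(t)=K(t/a)/a$ and $k_u^\pm(t)=K_a(t-u)\pm K_a(-t-u)$. For $z=(u,v)\in\R_+^2$, define a local scale, a regularized ratio and a preliminary threshold rule by
$$\rho(z)=\frac{1+u+v}{(1+u)^2},\qquad t_1(z)=\frac v{1+u},\qquad t_0(z)=t_1(z)\,\one\{v>20\sqrt L\}.$$
The $l$-th observation provides the two statistics
$$P_l(z)=k_u^+(U_l)\,k_v^+(V_l),\qquad Q_l(z)=\frac{Jk_u^-(U_l)\,Hk_v^-(V_l)-t_0(z)P_l(z)}{L^3\rho(z)},$$
which depend on it only through $Z_l$. We combine their sums by a soft-thresholded and truncated quotient,
$$\Phi(P,Q)=\sgn(Q)\min\Big\{1,\frac{(|Q|-L^4\sqrt{P_*})_+}{P_*}\Big\},\qquad P_*=\max(P,L^8).$$
The estimator is $\hat x_i=(\sigma/s)\,\sgn(U_iV_i)\,\hat t_i(Z_i)$, where
$$\hat t_i(z)=t_0(z)+L^3\rho(z)\,\Phi\Big(\sum_{l\ne i}P_l(z),\sum_{l\ne i}Q_l(z)\Big).$$
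It follows the threshold rule $t_0$, unless the other observations show that the oracle differs from $t_0$ at the point $Z_i$.

\subsection{Oracle inequalities}

For integers $j,k\ge0$, define the \textit{cell} $\mathcal C_{jk}$ and its weight by
$$\mathcal C_{jk}=\{i:\ j\le\beta_i<j+1,\ k\le\theta_i<k+1\},\qquad w_{jk}=\frac{\sigma^2}{s^2}\,\rho(j,k)^2 .$$
Within a cell, the values $|b_i|$ and $|b_ix_i|$ agree up to one standard deviation of the respective noises. If $j\ge1$ and $i\in\mathcal C_{jk}$, then $w_{jk}$ is of order $(\sigma^2+s^2x_i^2)/b_i^2$, the linearized variance of the single ratio $y_i/\hat b_i$. Let
$$\Delta(b,x)=\sum_{j,k\ge0}w_{jk}\min\Big\{1,\sum_{i\in\mathcal C_{jk}}\theta_i^4\Big\}.$$

\begin{theorem}\label{main}
There are numerical constants $C$ and $L_0$ such that, for all $n$, $\sigma$, $s$, $b$, $x$ and every integer $L\ge\max(L_0,\log n)$,
$$\E\Vert\hat x-x\Vert^2\le R^*(b,x)+CL^{18}\Delta(b,x)+Ce^{-4L}\sum_{i=1}^n\frac{\sigma^2}{s^2+b_i^2}.$$
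\end{theorem}

Remark 1. The last term is at most $C\sigma^2/n$ if in addition $L\ge\log(1/s)$. The term $\Delta$ counts each cell at most once, however many indices it contains. For instance, if $|b_i|\le Ns$ and $|b_ix_i|\le N\sigma$ for all $i$, with $N\ge1$, then $\Delta\le CN^3\sigma^2/s^2$ for every $n$, while $R^*$ may be of order $n\sigma^2/s^2$. We have not tried to optimize $L_0$ or the exponent $18$, and the tuning above is chosen for the proof rather than for practice.\\

Remark 2. Let $r_i=\min\{x_i^2,(\sigma^2+s^2x_i^2)/b_i^2\}$. Treating $\theta_i\le1$ and $\theta_i>1$ separately, one finds $w_{jk}\min(1,\theta_i^2)\le Cr_i$ for $i\in\mathcal C_{jk}$. Since $\min(1,\sum\theta_i^4)\le(\sum\min(1,\theta_i^4))^{1/2}$,
\begin{equation}\label{delta}
\Delta(b,x)\le C\sum_{j,k}\Big(\sum_{i\in\mathcal C_{jk}}r_i^2\Big)^{1/2}\le C\sum_{i=1}^nr_i .
\end{equation}
The conditional oracle of \cite{Ro} has mean risk $\sum_i\E\min\{x_i^2,(\sigma^2+s^2\xi_i^2x_i^2)/\hat b_i^2\}$. This is at least $c\sum_ir_i$, as is seen by restricting to $1\le|\xi_i|\le2$. So $\Delta$ is never of larger order than the risk of that oracle, and it is much smaller when the cells are well populated.\\

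Remark 3. Suppose that the pairs $(b_i,x_i)$ are drawn independently from a law that is invariant under a change of sign of either entry, with $\E x_i^2<\infty$. The Bayes rule is then a filter. On average, no estimator whatsoever, even one that knows this law, can improve on $\hat x$ by more than the residual terms of Theorem \ref{main}.\\

The price of one weight per cell cannot be avoided. For $\mathcal S\subset\mathbb N^2$, let $\Theta(\mathcal S)$ be the set of all $(b,x)$ whose non-empty cells have their labels in $\mathcal S$. Infima over $\check x$ are taken over all estimators.

\begin{theorem}\label{lower}
For all $n\ge2$, $\sigma,s>0$ and every $\mathcal S$ with $1\le|\mathcal S|\le n$,
$$c\sum_{(j,k)\in\mathcal S}w_{jk}\le\inf_{\check x}\sup_{\Theta(\mathcal S)}\Big\{\E\Vert\check x-x\Vert^2-R^*(b,x)\Big\}\le C(\log n)^{18}\sum_{(j,k)\in\mathcal S}w_{jk}.$$
The upper bound is attained by $\hat x$, which does not depend on $\mathcal S$.
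\end{theorem}

If the $b_i$ are known to be positive, it is tempting to treat negative values of $\hat b_i$ differently. Let $R^\circ(b,x)$ be the oracle risk over the larger class of weights $\lambda(\hat b_i,|y_i|)$, and let
$$\Theta_0=\{(b,x):\ 0<b_i\le s,\ |x_i|\le\sigma/s\text{ for all }i\}.$$
On $\Theta_0$, the null estimator has risk at most $n\sigma^2/s^2$, and $\hat x$ is within $C(\log n)^{18}\sigma^2/s^2$ of $R^*$. With respect to $R^\circ$, the trivial bound can hardly be improved.

\begin{theorem}\label{signed}
For all $n$ larger than a numerical constant,
$$\inf_{\check x}\sup_{\Theta_0}\Big\{\E\Vert\check x-x\Vert^2-R^\circ(b,x)\Big\}\ge c\,\frac{\sigma^2}{s^2}\,n\Big(\frac{\log\log n}{\log n}\Big)^4 .$$
\end{theorem}

\section{Sharp adaptation with unknown operator}\label{s4}

Given $p,q\ge0$, $0<B_1<B_2$ and $B_3>0$, consider the class
$$\Theta=\{(b,x):\ B_1\le i^p|b_i|\le B_2,\ \ i^q|x_i|\le B_3,\ \ i=1,\dots,n\},$$
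in which the signs of the $b_i$ are free. The noise levels may depend on $n$, subject to the following condition.\\

A1. There exists $\kappa>1$ such that $\sigma$ and $s$ belong to $[n^{-\kappa},n^{-1/\kappa}]$.\\

\noindent This allows $s$ to be any fixed positive power of $\sigma$. As in \cite{CT,Zh}, we work on blocks of indices. If one of the noise levels is very small, a block may occupy too many cells. We then add noise, in an amount that merges the cells but does not affect the minimax risk. The amount is chosen from an independent copy of the data, obtained by the usual Gaussian splitting (used for instance in \cite{AA}).

Let $L=\lceil\log^2n\rceil$. With auxiliary independent standard Gaussian variables $\zeta_i,\zeta_i'$, set
$$(\hat b_i',y_i')=(\hat b_i,y_i)+L^{-1}(s\zeta_i,\sigma\zeta_i'),\qquad(\hat b_i'',y_i'')=(\hat b_i,y_i)-L(s\zeta_i,\sigma\zeta_i').$$
These two samples are independent. Let $I_0=\{i\le L^{60}\}$, and for large $n$ divide the other indices into intervals $I$ with $\min I\le L|I|\le3\min I$. For each of them put
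$$T=\max_{i\in I}|\hat b_i''|/s,\qquad T'=\max_{i\in I}|y_i''|/\sigma .$$
In a model of the form \eqref{model}, we call $(y_i/\hat b_i)\one\{|\hat b_i|>s\}$ the \textit{plug-in rule}. The estimator $\tilde x$ is defined as follows.
\begin{itemize}
\item On $I_0$, and on each block with $\min(T,T')>L^3$, apply the plug-in rule to the sample $(\hat b_i',y_i')$.
\item On every other block, add to $\hat b_i'$ and $y_i'$ new independent Gaussian noises with standard deviations $sT/L^4$ and $\sigma T'/L^4$. Apply the estimator of Section \ref{s3} to this block, with the resulting noise levels.
\item Truncate all coordinates to $[-n,n]$.
\end{itemize}

\begin{theorem}\label{minimax}
Under \emph{A1}, for all $p,q,B_1,B_2,B_3$ as above, as $n\to\infty$,
$$\sup_\Theta\E\Vert\tilde x-x\Vert^2=(1+o(1))\ \inf_{\check x}\sup_\Theta\E\Vert\check x-x\Vert^2 .$$
\end{theorem}

The estimator $\tilde x$ uses only $n$, $\sigma$ and $s$, whereas its competitors may be non-linear and may know the five parameters of the class. By Jensen's inequality, averaging $\tilde x$ over the auxiliary variables gives a non-randomized estimator with the same property. For comparison, the adaptation results of \cite{JS} also allow $s\gg\sigma$; they concern ellipsoids, which we do not treat, and hold up to constant factors.

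\section{Appendix}

Except in the proof of Theorem \ref{minimax}, we take $\sigma=s=1$. The integer $L$ is always larger than a sufficiently large numerical constant $L_0$.

\subsection{Technical lemmas}

\begin{lemma}\label{l1}
Let $z=(u,v)$ and $\mu=(\beta,\theta)$ be in $\R_+^2$, and $d=\Vert z-\mu\Vert$. Then
\begin{equation}\label{mod}
\rho(\mu)\le(1+d)^3\rho(z),\qquad|t_1(\mu)-t_1(z)|\le(1+d)^2\rho(z).
\end{equation}
Moreover, if $\beta>0$,
\begin{itemize}
\item[(i)] $|m_\mu(z)-t_1(z)|\le C(1+d)^4\rho(z)$;
\item[(ii)] if $z'=(u',v')\in\mathbb C^2$ with $|u'-u|\le1$ and $|v'-v|\le1$, then $|f_\mu(z')|\le C$ and $|h_\mu(z')-t_1(z)f_\mu(z')|\le C\rho(z)$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} The bounds \eqref{mod} follow from $1+u\le(1+d)(1+\beta)$, $\theta\le v+d$ and
$$t_1(\mu)-t_1(z)=\frac{\theta-v}{1+\beta}+\frac{v(u-\beta)}{(1+\beta)(1+u)}.$$
Let $r\in\{0,1\}$, assume $|u'-u|,|v'-v|\le r$, and set $E(t)=\exp(-t^2/2+rt)$. On $\R_+$, the functions $E(t)$ and $(1+t)E(t)$ are non-increasing up to a constant factor. For real $t$ and complex $|\zeta|\le r$, we have $|\varphi(t+\zeta)|\le CE(|t|)$ and $|\varphi'(t+\zeta)|\le C(1+|t|)E(|t|)$. With $E_1=E(|u-\beta|)$ and $E_2=E(|v-\theta|)$, and since $u+\beta\ge|u-\beta|$, we get
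$$|\varphi_\beta^\pm(u')|\le CE_1,\qquad(1+\beta)|\varphi(u'+\beta)|\le C(1+d)E_1,$$
and the same bounds for $\theta,v',E_2$. We claim that
$$\Gamma:=\frac{\varphi^-_\beta(u')}{\beta}-\frac{\varphi_\beta^+(u')}{1+\beta}\qquad\text{satisfies}\qquad|\Gamma|\le\frac{C(1+d)E_1}{(1+\beta)^2}.$$
For $\beta\ge1$, this follows from $\Gamma=\varphi_\beta^+(u')/(\beta(1+\beta))-2\varphi(u'+\beta)/\beta$. For $\beta<1$, we use $|\varphi_\beta^-(u')|\le2\beta\sup_{|t|\le\beta}|\varphi'(u'+t)|\le C\beta(1+d)E_1$. The last step holds because $|u+t|\ge|u-\beta|$ if $u\ge\beta$, while $E_1\ge c$ if $u<\beta$. Now
$$h_\mu(z')-t_1(\mu)f_\mu(z')=\theta\,\Gamma\,\varphi_\theta^-(v')-\frac{2\theta}{1+\beta}\,\varphi_\beta^+(u')\varphi(v'+\theta),$$
which has modulus at most $C(1+d)\rho(\mu)E_1E_2$. By \eqref{mod},
$$|h_\mu(z')-t_1(z)f_\mu(z')|\le C(1+d)^4\rho(z)E_1E_2 .$$
For $r=0$ we have $f_\mu(z)\ge E_1E_2/(2\pi)$, which gives (i). For $r=1$ we have $(1+d)^4E_1E_2\le C$, which gives (ii).\fin

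\begin{lemma}\label{l2}
Let $\delta_l=(m_l-t_0)/(L^3\rho)$. At every $z\in\R_+^2$ and for every $l$,
\begin{itemize}
\item[(i)] $|\E P_l-f_l|+|\E Q_l-\delta_lf_l|\le e^{-2L}$;
\item[(ii)] $|P_l|+|Q_l|\le CL^3$ and $\E(P_l^2+Q_l^2)\le CL^6(f_l+e^{-40L})$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} The Chebyshev polynomials $\mathsf U_j(\cos\omega)=\sin((j+1)\omega)/\sin\omega$ are orthonormal for the weight $\frac2\pi\sqrt{1-t^2}$, and
$$K(t)=(1-t^2)\,\frac2\pi\sqrt{1-t^2}\,\sum_{j=0}^{L+1}\mathsf U_j(0)\mathsf U_j(t).$$
Hence $\int Kg=g(0)$ for every polynomial $g$ of degree less than $L$. From its definition, $K$ is Lipschitz on $\R$, with $|K|\le CL$ and $|K'|\le CL^2$. Thus $|K_a|\le CL^{3/2}$ and $|K_a'|\le CL^3$. Note also that
\begin{equation}\label{t0}
|t_0-t_1|\le20\sqrt L\,\rho .
\end{equation}

(i) We have $\E k_u^\pm(X)=\int K_a(t)\varphi_\beta^\pm(u+t)dt$ for $X\sim\mathcal N(\beta,1)$. Together with Proposition \ref{ure}, this shows that $\E P_l$ and $\E Q_l$ are equal to
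$$\iint K_a(t)K_a(t')\,g(u+t,v+t')\,dt\,dt',$$
with $g=f_l$ and $g=(h_l-t_0(z)f_l)/(L^3\rho(z))$ respectively. By Lemma \ref{l1}(ii) and \eqref{t0}, both functions are bounded by $C$ on the unit polydisc centered at $z$. Their Taylor coefficients at $z$ are therefore bounded by $C$. The integral thus differs from $g(z)$ by at most
$$CL^2\sum_{\max(j,k)\ge L}a^{j+k}\le CL^{2-L/2}\le e^{-2L}/2 .$$

(ii) Let $u_-=(u-a)_+$ and, for $t\ge0$,
$$\chi(t)=\exp\{-(u_-^2-t^2)_+/2\}\,\one\{t\le u+a\}.$$
If a function $g$ on $\R_+$ vanishes outside $[u_-,u+a]$, the bound $\int_r^\infty e^{-t^2/2}dt\le Ce^{-r^2/2}/(1+r)$ gives $|Jg|\le C\Vert g\Vert_\infty\chi/(1+u)$. We deduce that, on $\R_+$,
\begin{equation}\label{env}
|Jk_u^-|\le\frac{CL^{3/2}\chi}{1+u},\qquad\Big|Jk_u^--\frac{k_u^+}{1+u}\Big|\le\frac{CL^3\chi}{(1+u)^2}.
\end{equation}
The first bound is immediate, and so is the second for $u\le1$. For $u>1$, the functions $k_u^+$ and $k_u^-$ coincide on $\R_+$; call them $k$. Since $JHk=k$, the difference equals $Jg/(1+u)$ with $g(t)=(1+u-t)k(t)+k'(t)$, and $\Vert g\Vert_\infty\le CL^3$.

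Next, for $t'\ge0$,
$$Hk_v^-(t')-vk_v^+(t')=(t'-v)K_a(t'-v)-(t'+v)K_a(-t'-v)-(k_v^-)'(t'),$$
which is bounded by $CL^3\one\{|t'-v|\le a\}$. Write, at the point $(t,t')=Z_l$,
$$Jk_u^-\,Hk_v^--t_1(z)k_u^+k_v^+=Jk_u^-\,\big(Hk_v^--vk_v^+\big)+vk_v^+\Big(Jk_u^--\frac{k_u^+}{1+u}\Big).$$
By \eqref{env}, this is bounded by $CL^{9/2}\rho(z)\Omega$, where $\Omega=\chi(|U_l|)\one\{||V_l|-v|\le a\}$. Also $|P_l|\le CL^3\Omega$. Using \eqref{t0}, we obtain $|P_l|+|Q_l|\le CL^3\Omega$.

It remains to bound $\E\Omega^2$. The function $e^{t^2/2}\varphi_\beta^+(t)$ is a multiple of $\cosh(\beta t)$, so it increases on $\R_+$. Therefore
$$\int_0^{u_-}\chi^2\varphi_\beta^+\le\varphi_\beta^+(u_-)\int_0^{u_-}e^{(t^2-u_-^2)/2}dt\le C\varphi_\beta^+(u_-),$$
and $\E\Omega^2\le C\sup_{|t|,|t'|\le a}f_l(u+t,v+t')$. Finally, for $|t|\le a$ and $r\in\R$, we have $\varphi(r+t)\le e^{10}\varphi(r)+e^{-40L}$, as is seen by comparing $|r|$ with $10\sqrt L$. Hence $\E\Omega^2\le C(f_l(z)+e^{-40L})$.\fin

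The last lemma collects two standard tools for lower bounds; see \cite{PW} for the first.

\begin{lemma}\label{l3}
(i) Let the pairs $(b_i,x_i)$ be i.i.d.\ with a law of bounded support. Suppose that the posterior mean $T(U_i,V_i)$ of $x_i$ belongs to the class of rules defining an oracle risk $R(b,x)$. Then, for every estimator $\check x$, the prior mean of $\E\Vert\check x-x\Vert^2-R(b,x)$ is at least $\sum_i\E(\check x_i-T(U_i,V_i))^2$, the last expectation being under the marginal law of the data.

(ii) If two laws are at total variation distance at most $1/2$, then $\E(X-t)^2+\E'(X-t')^2\ge(t-t')^2/4$ for every statistic $X$ and all real $t,t'$.
\end{lemma}

\noindent\textit{Proof.} For (i), bound $R(b,x)$ by the risk of $T$ and use the orthogonality of conditional expectations. For (ii), integrate $(X-t)^2+(X-t')^2\ge(t-t')^2/2$ against the minimum of the two laws.\fin

\subsection{Proofs}

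\noindent\textbf{Proof of Proposition \ref{ure}.} For $X\sim\mathcal N(m,1)$, Stein's identity \cite{St} reads $\E Hg(X)=m\,\E g(X)$. It holds whenever $g$ is locally absolutely continuous and $g,g'$ have polynomial growth.

Let $g$ be odd with polynomial growth. Then $Jg$ has polynomial growth, because $|Jg(t)|\le\int_0^\infty|g(|t|+r)|e^{-r^2/2}dr$. By oddness, the lower limit $|t|$ in the definition of $Jg$ may be replaced by $t$, and differentiation gives $HJg=g$ almost everywhere. Hence $m\,\E Jg(X)=\E g(X)$. Since $H_vT$ is odd in $u$,
$$b_i\,\E(J_uH_vT)(U_i,V_i)=\E(H_vT)(U_i,V_i)=b_ix_i\,\E T(U_i,V_i),$$
and we divide by $b_i$.\fin

\noindent\textbf{Proof of Theorem \ref{main}.} \textit{Step 1: reduction to a fixed point $z$.} Let $D=10\sqrt L$. For $z\in\R_+^2$, set $I=I(z)=\{i:\Vert z-\mu_i\Vert\le D\}$ and
$$F=\sum_{i\in I}f_i,\qquad\bar\delta=\frac1F\sum_{i\in I}\delta_if_i,\qquad\Sigma=\sum_{i\in I}\delta_i^2f_i ,$$
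with $\bar\delta=0$ if $I$ is empty. By Lemma \ref{l1}(i) and \eqref{t0},
\begin{equation}\label{del}
|\delta_i|\le CL^{-3}\big((1+\Vert z-\mu_i\Vert)^4+\sqrt L\big).
\end{equation}
In particular, $|\delta_i|\le1$ for $i\in I$. Write $P=\sum_{l=1}^nP_l$, $Q=\sum_{l=1}^nQ_l$ and $\hat\delta_i=\Phi(P-P_i,Q-Q_i)$, so that $\hat t_i-m_i=L^3\rho\,(\hat\delta_i-\delta_i)$.

The function $\hat t_i$ is independent of $(U_i,V_i)$, so \eqref{risk} applies to it conditionally. Moreover, every real $t$ satisfies $\sum_i(t-m_i)^2f_i\ge L^6\rho^2\sum_{i\in I}(\bar\delta-\delta_i)^2f_i$. Consequently,
\begin{equation}\label{red}
\E\Vert\hat x-x\Vert^2-R^*\le\int L^6\rho^2\mathcal E+\sum_i\int_{\Vert z-\mu_i\Vert>D}\E(\hat t_i-m_i)^2f_i,
\end{equation}
where
$$\mathcal E(z)=\sum_{i\in I}f_i\,\big[\E(\hat\delta_i-\delta_i)^2-(\bar\delta-\delta_i)^2\big].$$
With $d=\Vert z-\mu_i\Vert$, we have $f_i\le e^{-d^2/2}$, and $|\hat t_i-m_i|\le CL^3(1+d)^7\rho(\mu_i)$ by \eqref{del} and \eqref{mod}. The last sum in \eqref{red} is thus at most $Ce^{-40L}\sum_i\rho(\mu_i)^2$.

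For $l\notin I$, \eqref{del} gives $(1+|\delta_l|)f_l\le Ce^{-40L}$. Since $n\le e^L$, Lemma \ref{l2} yields
\begin{equation}\label{mom}
|\E P-F|\le1,\qquad|\E Q-\bar\delta F|\le1,\qquad\operatorname{Var}P+\operatorname{Var}Q\le CL^6(F+1).
\end{equation}

\textit{Step 2: we have $\mathcal E\le CL^8$.} Since $\mathcal E\le4F$, we may assume $F>16L^8$. On the half-plane where its first argument is at least $F/2$, the function $\Phi$ is Lipschitz with constant $C/F$. Indeed $P_*=P$ there, and the gradient vanishes when $|Q|>2P$.

The event $G=\{|P-F|\le F/4\}$ satisfies $\mathbb P(G^c)\le CL^6/F$, by \eqref{mom} and Chebyshev's inequality. On $G$, both $P$ and all the $P-P_i$ are at least $F/2$. Let $\hat\delta=\Phi(P,Q)$. Since $|\Phi(F,\bar\delta F)-\bar\delta|\le L^4/\sqrt F$, we have on $G$
$$|\hat\delta_i-\hat\delta|\le\frac{CL^3}F,\qquad|\hat\delta-\bar\delta|\le C\,\frac{|P-F|+|Q-\bar\delta F|}F+\frac{L^4}{\sqrt F}.$$
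Outside $G$, both differences are at most $2$. So $\E|\hat\delta_i-\hat\delta|$ and $\E(\hat\delta-\bar\delta)^2$ are at most $CL^8/F$. Now $(\hat\delta_i-\delta_i)^2\le(\hat\delta-\delta_i)^2+4|\hat\delta_i-\hat\delta|$ for $i\in I$, and
$$\sum_{i\in I}f_i(\hat\delta-\delta_i)^2=\sum_{i\in I}f_i(\bar\delta-\delta_i)^2+F(\hat\delta-\bar\delta)^2 .$$
The claim follows.

\textit{Step 3: if $\Sigma\le1$, then $\mathcal E\le\Sigma+Ce^{-5L}F$.} By the Cauchy--Schwarz inequality, $|\bar\delta F|\le\sqrt F$. Let $F_*=\max(F,L^8)$. Bernstein's inequality, \eqref{mom} and Lemma \ref{l2}(ii) show that, with probability at least $1-4e^{-5L}$,
$$|P-F|+|Q-\bar\delta F|\le C\big(L^{7/2}\sqrt{F+1}+L^4\big)\le CL^{7/2}\sqrt{F_*}.$$
The right-hand side is at most $CL^{-1/2}F_*$. On this event, we thus have for every $i$
$$\max(P-P_i,L^8)\ge F_*/2,\qquad|Q-Q_i|\le CL^{7/2}\sqrt{F_*}\le L^4\sqrt{F_*/2},$$
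so that $\hat\delta_i=0$. This proves the claim. Together with Step 2, it gives at every $z$
\begin{equation}\label{point}
\mathcal E\le CL^8\min(1,\Sigma)+Ce^{-5L}F .
\end{equation}

\textit{Step 4: integration.} By \eqref{mod}, $\int\rho^2f_i\le C\rho(\mu_i)^2$. The second term of \eqref{point} therefore contributes at most $Ce^{-4L}\sum_i\rho(\mu_i)^2$ to \eqref{red}.

Call a cell \textit{strong} if $\sum_{i\in\mathcal C_{jk}}\theta_i^4\ge1$, and \textit{weak} otherwise. Let $\mathcal N$ be the set of points $z$ such that $I(z)$ meets a strong cell. The points for which $I(z)$ meets a given cell $\mathcal C_{jk}$ form a set of area at most $CL$, on which $\rho^2\le CL^3w_{jk}$ by \eqref{mod}. Hence
$$\int_{\mathcal N}L^{14}\rho^2\le CL^{18}\sum_{\text{strong}}w_{jk}.$$
Let now $z\notin\mathcal N$ with $I(z)$ non-empty. Every $i\in I(z)$ lies in a weak cell, so $\theta_i<1$. This forces $v\le D+1$ and $t_0(z)=0$, whence $L^6\rho^2\Sigma=\sum_{i\in I}m_i^2f_i$. From $m_i(z)\le\theta_i^2v\min(u,1/\beta_i)$, we get for $\theta_i<1$
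$$\int m_i^2f_i\le\theta_i^4(1+\theta_i^2)\min(1+\beta_i^2,\beta_i^{-2})\le C\theta_i^4\rho(\mu_i)^2 .$$
It follows that
$$\int_{\mathcal N^c}L^{14}\rho^2\Sigma\le CL^8\sum_{\text{weak}}w_{jk}\sum_{i\in\mathcal C_{jk}}\theta_i^4 .$$
We have shown that \eqref{red} is at most $CL^{18}\Delta+Ce^{-4L}\sum_i\rho(\mu_i)^2$. If $\theta_i<1$, then $\rho(\mu_i)^2\le4/(1+\beta_i^2)$. If $\theta_i\ge1$, the cell of $i$ is strong and $\rho(\mu_i)^2\le C\Delta$. Since $ne^{-4L}\le1$, the theorem follows.\fin

\noindent\textbf{Proof of Theorem \ref{lower}.} On $\Theta(\mathcal S)$, both $\Delta$ and each $(1+\beta_i^2)^{-1}$ are at most $C\sum_{\mathcal S}w_{jk}$. The upper bound is then Theorem \ref{main} with the smallest admissible $L$.

For the lower bound we use Assouad's method. Let $\ell$ be a large numerical integer. Sorting the labels by their residues modulo $\ell$, we find $\mathcal S'\subset\mathcal S$, contained in a translate of $\ell\mathbb Z^2$, that carries at least a fraction $\ell^{-2}$ of the total weight. Let $N=|\mathcal S'|$ and $\eta=\frac14\sqrt{N/n}\le\frac14$. For $\tau\in[0,\eta]^{\mathcal S'}$ and $\gamma\in\mathcal S'$, put
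$$\mu_\gamma=\gamma+(\tfrac12-\tau_\gamma,\tfrac12+\tau_\gamma),\qquad S_\gamma=\gamma+[\tfrac14,\tfrac34]^2 .$$
Under the prior $G_\tau$, we draw $\gamma$ uniformly in $\mathcal S'$ and let $(b_i,b_ix_i)$ be $\mu_\gamma$ with independent random signs. The posterior mean of $x_i$ is the filter $\sgn(U_iV_i)t_\tau(Z_i)$, where
$$t_\tau=\sum_\gamma\pi_\gamma m_{\mu_\gamma},\qquad\pi_\gamma=f_{\mu_\gamma}\Big/\sum_{\gamma'}f_{\mu_{\gamma'}} .$$
With $\partial=\partial/\partial\tau_\gamma$, we have
$$\partial t_\tau=\pi_\gamma\big[\partial m_{\mu_\gamma}+(m_{\mu_\gamma}-t_\tau)\,\partial\log f_{\mu_\gamma}\big].$$
Fix $z\in S_\gamma$ and write $\mu_\gamma=(\beta,\theta)$, so that $u,v,\beta,\theta\ge1/4$. The function $g(r)=\tanh r-r/\cosh^2r$ is positive and increasing for $r>0$. Therefore
$$\partial m_{\mu_\gamma}\ge\tanh(v\theta)\Big(\frac{\tanh(u\beta)}\beta+\frac{\theta\,g(u\beta)}{\beta^2}\Big)\ge c\rho(\gamma).$$
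Moreover $f_{\mu_\gamma}(z)\ge c$ and $|\partial\log f_{\mu_\gamma}(z)|\le C$. By Lemma \ref{l1}(i), both $1-\pi_\gamma$ and $|m_{\mu_\gamma}-t_\tau|/\rho(\gamma)$ are at most
$$C\sum_{\gamma'\ne\gamma}(1+\Vert z-\mu_{\gamma'}\Vert)^4e^{-\Vert z-\mu_{\gamma'}\Vert^2/2},$$
which tends to $0$ uniformly as $\ell\to\infty$. We fix $\ell$ so that $\partial t_\tau\ge c\rho(\gamma)$ on $S_\gamma$.

Let $\tau,\tau'\in\{0,\eta\}^{\mathcal S'}$ differ only at $\gamma$. Then $|t_\tau-t_{\tau'}|\ge c\eta\rho(\gamma)$ on $S_\gamma$, where the density of $(U_i,V_i)$ is at least $c/N$ under both priors. By convexity, the Kullback divergence between the two laws of the other $n-1$ observations is at most $n\eta^2/N=1/16$, so their total variation distance is less than $1/2$. Lemma \ref{l3}(ii), applied for each value of $(U_i,V_i)$, gives
$$\sum_{\tau''\in\{\tau,\tau'\}}\E_{\tau''}\big[(\check x_i-t_{\tau''}(Z_i))^2\,\one\{(U_i,V_i)\in S_\gamma\}\big]\ge\frac{c\eta^2w_\gamma}N=\frac{c\,w_\gamma}{16n}.$$
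We average over $\tau$, sum over $i$ and over the disjoint squares $S_\gamma$, and conclude by Lemma \ref{l3}(i).\fin

\noindent\textbf{Proof of Theorem \ref{signed}.} We use moment matching, as in \cite{LNS,CL}. Let $k=\lceil6\log n/\log\log n\rceil$. By Markov's inequality, $|g'(0)|\le2k^2\sup_{[0,1]}|g|$ for polynomials $g$ of degree at most $k$. The Hahn--Banach and Riesz theorems then give a signed measure $\nu$ on $[0,1]$, of total variation at most $1$, such that
$$\int\beta\,d\nu(\beta)=\frac1{2k^2},\qquad\int\beta^j\,d\nu(\beta)=0\quad(2\le j\le k).$$
We remove any atom at $0$, which does not change these moments. Let $\pi\ge|\nu|$ be a probability on $(0,1]$, let $\pi_0$ be the point mass at $0$, and let $\pi_1$ be uniform on $\{-1,1\}$. Consider the two priors on $(b_i,x_i)$
$$G_\pm=\tfrac12\,\pi\otimes(\pi_1+\pi_0)\pm\tfrac12\,\nu\otimes(\pi_1-\pi_0).$$
Let $g_\pm$ be the density of $(U_i,V_i)$ and $T_\pm$ the posterior mean of $x_i$. The functions $T_\pm$ are bounded by $1$ and odd in $v$, so they belong to the class defining $R^\circ$. We have $g_+-g_-=\int\Psi_0\,d\nu$ and $T_+g_+-T_-g_-=\int\Psi_1\,d\nu$, where
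\begin{align*}
\Psi_0(\beta)&=\tfrac12\varphi(u-\beta)\big[\varphi(v-\beta)+\varphi(v+\beta)-2\varphi(v)\big]=O(\beta^2),\\
\Psi_1(\beta)&=\tfrac12\varphi(u-\beta)\big[\varphi(v-\beta)-\varphi(v+\beta)\big]=\beta v\varphi(u)\varphi(v)+O(\beta^2).
\end{align*}
These functions are entire in $\beta$, and their norms in $L^1(du\,dv)$ are at most $2e^k$ on the circle $|\beta|=\sqrt k$. By Cauchy's formula, their $j$-th Taylor coefficients have norm at most $2e^kk^{-j/2}$. The sum of these bounds over $j>k$ is at most $2e^kk^{-k/2}\le n^{-2}$ for large $n$. Hence
$$\Vert g_+-g_-\Vert_1\le n^{-2},\qquad\Big\Vert T_+g_+-T_-g_--\frac{v\varphi(u)\varphi(v)}{2k^2}\Big\Vert_1\le n^{-2}.$$
On $S=[1,2]^2$ we have $c\le g_\pm\le1$. Since $(T_+-T_-)g_+=(T_+g_+-T_-g_-)-T_-(g_+-g_-)$, we obtain $\int_S|T_+-T_-|\ge ck^{-2}-2n^{-2}$, and so $\int_S(T_+-T_-)^2\ge ck^{-4}$.

The two laws of the other $n-1$ observations are at total variation distance at most $1/n$. By Lemma \ref{l3}(ii), $\sum_\pm\E_\pm(\check x_i-T_\pm(U_i,V_i))^2\ge ck^{-4}$ for each $i$. Summing over $i$ and using Lemma \ref{l3}(i) completes the proof.\fin

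\noindent\textbf{Proof of Theorem \ref{minimax}.} Constants may now depend on $\Theta$ and $\kappa$.

\textit{Step 1: one coordinate.} Let $M(\alpha,\alpha')$ be the minimax risk for estimating a scalar $x$ from $(b+\alpha\xi,\,bx+\alpha'\varepsilon)$, over $\mathcal K=\{B_1\le|b|\le B_2,\ |x|\le B_3\}$. It is non-decreasing in both arguments, since one can always add noise. By the minimax theorem it is the supremum of the Bayes risks over priors on the compact set $\mathcal K$. Taking product priors, as in \cite{DLM}, shows that the minimax risk over $\Theta$ equals $\sum_iM_i$, with $M_i=i^{-2q}M(si^p,\sigma i^{p+q})$.

As $\alpha\to0$, uniformly in $|b|\ge B_1/2$, $x$ and $\alpha'$, the risk of the plug-in rule is at most
\begin{equation}\label{plug}
(1+o(1))\,(\alpha'^2+x^2\alpha^2)/b^2 .
\end{equation}
Indeed, its error on $\{|\xi|\le\alpha^{-1/2}\}$ is $(\alpha'\varepsilon-x\alpha\xi)/(b+\alpha\xi)$. On the complement, its squared error is at most $x^2+(\alpha'\varepsilon-x\alpha\xi)^2/\alpha^2$, which contributes at most $C\alpha^{-2}e^{-1/(4\alpha)}(\alpha'^2+x^2\alpha^2)$.

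Conversely, fix $(b_0,x_0)$ in the interior of $\mathcal K$. Put $b=b_0+\alpha\eta$ and $bx=b_0x_0+\alpha'\eta'$, with $\eta,\eta'$ independent and uniform on $[-N,N]$. As $\alpha,\alpha'\to0$, this prior is eventually carried by $\mathcal K$, and $x-x_0=(\alpha'\eta'-x_0\alpha\eta)/b_0+o(\alpha+\alpha')$. Its Bayes risk is therefore $(c_N+o(1))(\alpha'^2+x_0^2\alpha^2)/b_0^2$. Here $c_N$ is the Bayes risk for a unit-variance normal mean uniform on $[-N,N]$, which tends to $1$ as $N\to\infty$. Letting $(b_0,x_0)$ approach $(B_1,B_3)$, we get
\begin{equation}\label{small}
M(\alpha,\alpha')\sim(\alpha'^2+B_3^2\alpha^2)/B_1^2\qquad\text{as }\alpha,\alpha'\to0 .
\end{equation}
By monotonicity, it follows that for all $\alpha,\alpha'>0$,
\begin{equation}\label{Mlow}
M(\alpha,\alpha')\ge c\min(1,\alpha^2+\alpha'^2).
\end{equation}

\textit{Step 2: reduction to one block.} By A1, \eqref{plug} and \eqref{small}, the risk on $I_0$ is at most $(1+o(1))\sum_{I_0}M_i$. Outside an event of probability at most $4ne^{-L^2/4}$, we have $|\hat b_i''-b_i|\le sL^2$ and $|y_i''-b_ix_i|\le\sigma L^2$ for all $i$. Because of the truncation, and since $M_1\ge c\sigma^2$, the contribution of the exceptional event is negligible. We condition on a value of $(\hat b'',y'')$ outside it. For $n\ge B_3$, truncation only decreases the loss, so we ignore it from now on.

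Fix a block $I\ne I_0$ and let $l=\min I$. Multiply the $b_i$ by $l^p$ and the $x_i$ by $l^q$. The pairs $(b_i,x_i)$, $i\in I$, now satisfy $(1-o(1))B_1\le|b_i|\le B_2$ and $|x_i|\le B_3$, and the noise levels $s,\sigma$ become $\alpha=sl^p$ and $\alpha'=\sigma l^{p+q}$. Write $M=M(\alpha,\alpha')$. By monotonicity, $M_i\ge(1-o(1))l^{-2q}M$ on $I$. It thus suffices to bound the rescaled risk on $I$ by $(1+o(1))|I|M$, uniformly in the block, the parameter and the conditioning value. With $X=\max_I|x_i|$, we have
\begin{equation}\label{pilot}
c/\alpha-L^2\le T\le C/\alpha+L^2,\qquad cX/\alpha'-L^2\le T'\le CX/\alpha'+L^2 .
\end{equation}
If $\min(T,T')>L^3$, then $\alpha,\alpha'\le CL^{-3}$, and the bound follows from \eqref{plug} and \eqref{small}.

\textit{Step 3: the residual terms.} Assume $\min(T,T')\le L^3$. By \eqref{pilot}, either $\alpha\ge cL^{-3}$ or $X\le CL^3\alpha'$. In both cases \eqref{Mlow} gives
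\begin{equation}\label{X}
X^2\le CL^6M .
\end{equation}
The data used on $I$ follow model \eqref{model} with noise levels $\alpha_I,\alpha_I'$ given by $\alpha_I^2=\alpha^2(1+L^{-2}+T^2L^{-8})$ and $\alpha_I'^2=\alpha'^2(1+L^{-2}+T'^2L^{-8})$. By \eqref{pilot},
\begin{equation}\label{infl}
\alpha^2\le\alpha_I^2\le(1+o(1))\alpha^2+CL^{-8},\qquad\alpha'^2\le\alpha_I'^2\le(1+o(1))\alpha'^2+CX^2L^{-8}.
\end{equation}
We apply Theorem \ref{main} to this model. We have $|b_i|/\alpha_I\le(T+L^2)/\max(1,TL^{-4})\le2L^4$, and likewise $|b_ix_i|/\alpha_I'\le2L^4$. So at most $CL^8$ cells are occupied. By \eqref{delta}, $r_i\le X^2$ and the Cauchy--Schwarz inequality, $\Delta\le CL^4|I|^{1/2}X^2$. Since $|I|\ge L^{59}$, \eqref{X} gives
$$L^{18}\Delta\le CL^{28}|I|^{1/2}M=o(|I|M).$$
The last term of Theorem \ref{main} is also $o(|I|M)$, because $\alpha_I'$ and $1/M$ are bounded by powers of $n$ while $L\ge\log^2n$.

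\textit{Step 4: the oracle.} It remains to prove that the oracle risk $R_I^*$ of this model satisfies $\limsup R_I^*/(|I|M)\le1$, along any sequence of blocks, parameters and conditioning values. By Section \ref{s2}, $R_I^*/|I|$ is the Bayes risk, at noise levels $(\alpha_I,\alpha_I')$, of the empirical law $G_n$ of the pairs $(b_i,x_i)$, $i\in I$, with random signs. Passing to a subsequence, we may assume that $G_n$ converges weakly to a law $G$ on $\mathcal K$, and that $(\alpha,\alpha')\to(\alpha_0,\alpha_0')\in[0,\infty]^2$. By \eqref{infl}, $(\alpha_I,\alpha_I')$ has the same limit. There are three cases.

Suppose that $\alpha_0=\alpha_0'=0$. The plug-in rule is a filter. By \eqref{plug}, \eqref{infl} and \eqref{small}, $R_I^*/|I|\le(1+o(1))M+CX^2L^{-8}$, and the last term is $o(M)$ by \eqref{X}.

Suppose that $\alpha_0=\infty$ or $\alpha_0'=\infty$. Then the point $(B_1,B_3)$ becomes indistinguishable from $(-B_1,-B_3)$ or from $(B_1,-B_3)$, respectively. So $M\to B_3^2$, while the null filter gives $R_I^*/|I|\le B_3^2$.

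In the remaining case, $M$ is bounded away from $0$ by \eqref{Mlow}. Let $R_G$ be the Bayes risk of $G$ at the levels $(\alpha_0,\alpha_0')$, one of which may vanish. Approximating its Bayes rule in $L^2$ by bounded continuous functions and using weak convergence, we get $\limsup R_I^*/|I|\le R_G$ (this is the upper semicontinuity argument of \cite{WV}). On the other hand, $M$ is at least the Bayes risk of $G$ at the levels $(\alpha,\alpha')$. Replacing a level that tends to $0$ by $0$ can only decrease this risk. Replacing a level by its positive limit changes the law of the data by $o(1)$ in total variation, uniformly in the parameter. Hence $\liminf M\ge R_G$, which ends the proof.\fin

\begin{thebibliography}{99}\small
\bibitem{AA} I. Andrews and T. B. Armstrong. Unbiased instrumental variables estimation under known first-stage sign. \textit{Quant. Econ.}, 8:479--503, 2017.
\bibitem{BG} L. D. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \textit{Ann. Statist.}, 37:1685--1704, 2009.
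\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem{CGPT} L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov. Oracle inequalities for inverse problems. \textit{Ann. Statist.}, 30:843--874, 2002.
\bibitem{CH} L. Cavalier and N. W. Hengartner. Adaptive estimation for inverse problems with noisy operators. \textit{Inverse Problems}, 21:1345--1361, 2005.
\bibitem{CT} L. Cavalier and A. B. Tsybakov. Sharp adaptation for inverse problems with random noise. \textit{Probab. Theory Related Fields}, 123:323--354, 2002.
\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \textit{Ann. Statist.}, 18:1416--1437, 1990.
\bibitem{EK} S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. \textit{IEEE Trans. Inform. Theory}, 47:2876--2894, 2001.
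\bibitem{HP} K. Hirano and J. R. Porter. Location properties of point estimators in linear instrumental variables and related models. \textit{Econometric Rev.}, 34:720--733, 2015.
\bibitem{HR} M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. \textit{Ann. Statist.}, 36:310--336, 2008.
\bibitem{JZ} W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \textit{Ann. Statist.}, 37:1647--1684, 2009.
\bibitem{JS} J. Johannes and M. Schwarz. Adaptive Gaussian inverse regression with partially unknown operator. arXiv:1204.1226, 2012.
\bibitem{KPT} B. Kang, Y. Polyanskiy and A. Teh. Function estimation in the empirical Bayes setting. arXiv:2601.18689, 2026.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields}, 113:221--253, 1999.
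\bibitem{Ma} C. Marteau. Regularization of inverse problems with unknown operator. \textit{Math. Methods Statist.}, 15:415--443, 2006.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
\bibitem{Rb} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In \textit{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951.
\bibitem{Ro} P. Rochet. A threshold regularization method for inverse problems. arXiv preprint, 2011. See also: Adaptive hard-thresholding for linear inverse problems. \textit{ESAIM Probab. Stat.}, 17:485--499, 2013.
\bibitem{SGS} J. A. Soloff, A. Guntuboyina and B. Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466, 2021.
\bibitem{St} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \textit{Ann. Statist.}, 9:1135--1151, 1981.
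\bibitem{VN} V. G. Voinov and M. S. Nikulin. \textit{Unbiased Estimators and Their Applications, Vol. 1}. Kluwer, 1993.
\bibitem{WV} Y. Wu and S. Verd\'u. Functional properties of minimum mean-square error and mutual information. \textit{IEEE Trans. Inform. Theory}, 58:1289--1301, 2012.
\bibitem{Zh} C.-H. Zhang. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. \textit{Ann. Statist.}, 33:54--100, 2005.
\end{thebibliography}

\end{document}
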